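# Polynomial Hardness of Approximating Rooted Steiner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the rooted $k$-connectivity problem, every terminal of an undirected $n$-vertex network must be joined to a root by $k$ openly disjoint paths, at minimum total cost. Cheriyan, Laekhanukit, Naves and Vetta proved $k^\epsilon$-hardness for a small constant $\epsilon$, and the exponent has since been raised to nearly $1/5$. On their hard instances, these factors are all $n^{o(1)}$. We prove hardness factors that are polynomial in $n$. For every $\epsilon>0$, the problem cannot be approximated within $n^{1/5-\epsilon}$ unless NP = ZPP, and it cannot be approximated within $k^{1/2-\epsilon}$ unless P = NP. In both results, $k$ is part of the input and grows polynomially with $n$. The bounds extend to subset $k$-connectivity, vertex-connectivity survivable network design, and directed rooted $k$-connectivity. The reductions start from exact cover and do not use the PCP theorem.

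## 1 Introduction

A basic task in network design is to keep a set of clients connected to a server when some nodes fail. The *undirected rooted $k$-connectivity* problem models this task. The input is a graph on $n$ vertices with non-negative edge costs, a root $r$, a set $T$ of terminals, and an integer $k$. We seek a cheapest subgraph that has $k$ openly disjoint (internally vertex disjoint) $r,t$-paths for each $t\in T$. Nutov [21] gave an $O(k\log k)$-approximation algorithm.

Building on Chakraborty, Chuzhoy and Khanna [6], Cheriyan, Laekhanukit, Naves and Vetta [7] proved a hardness factor of $k^\epsilon$ for some $\epsilon>0$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$. Under randomized reductions, Laekhanukit [12] obtained the factor $k^{1/10-\epsilon}$ and Manurangsi [17] obtained $\widetilde\Omega(k^{1/7})$. Minzer and Zheng [19] improved this to $k^{1/5-\epsilon}$, and to $k^{1/3-\epsilon}$ for general survivable network design. For directed graphs, and for bounds in terms of $|T|$, see Liao et al. [15].

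These bounds in $k$ are proved for $k=n^{o(1)}$. To our knowledge, the best hardness factor in terms of $n$ under the above assumption is $2^{\log^{1-\epsilon}n}$ [7]. The same factor appears in recent work on vertex-connectivity augmentation [16]. It is inherited from the label cover problem, whose polynomial hardness is asserted by the Projection Games Conjecture [20]. We avoid label cover and obtain polynomial hardness without that conjecture.

### 1.1 Definitions and notation.

In the *subset $k$-connectivity* problem, every two terminals need $k$ openly disjoint paths. In *vertex-connectivity survivable network design* (VC-SNDP), each pair of vertices has its own requirement, and $k$ denotes the largest one. An edge or arc of cost zero is *free*. A rooted instance is an *augmentation instance* if the free edges already give $k-1$ openly disjoint paths for each terminal. Approximation algorithms run in polynomial time.

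A *path system* consists of a set of variables, an alphabet $\Sigma$, and a distribution of *tests*. A test $\tau$ is a sequence $v_1,\dots,v_s$ of variables, possibly with repetitions, together with relations $\Pi_1,\dots,\Pi_{s-1}\subseteq\Sigma^2$. Any restriction on the first or last label is included in the first or last relation.

An *assignment* $S$ gives a list $S_v\subseteq\Sigma$ to each variable $v$. It *passes* $\tau$ if there is a *run*, meaning labels $a_j\in S_{v_j}$ with $(a_j,a_{j+1})\in\Pi_j$ for all $j$. We write
$$\operatorname{pass}(S)=\Pr_\tau[S\text{ passes }\tau],\qquad \operatorname{load}(S)=\mathbb E_\tau\sum_{v\in\tau}|S_v|.$$
Sums over $v\in\tau$ range over the distinct variables of $\tau$.

### 1.2 Summary of our results.

Our first result is a polynomial hardness factor in the number of vertices.

**Theorem 1.** *For every $\epsilon>0$, the undirected rooted $k$-connectivity problem, with $k$ part of the input, has no $n^{1/5-\epsilon}$-approximation algorithm unless* NP = ZPP. *This holds for augmentation instances with costs in $\{0,1\}$.*

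The second result gives a larger exponent in $k$, still for polynomially large $k$, by a deterministic reduction.

**Theorem 2.** *For every $\epsilon>0$ there is a $\delta>0$ such that the undirected rooted $k$-connectivity problem has no $k^{1/2-\epsilon}$-approximation algorithm on augmentation instances with $k\ge n^\delta$, unless* P = NP.

**Corollary 3.** *Under the same respective assumptions, and with $k$ part of the input, the hardness factors $n^{1/5-\epsilon}$ and $k^{1/2-\epsilon}$ hold for VC-SNDP, undirected subset $k$-connectivity, and directed rooted $k$-connectivity.*

Our proofs need $k$ to grow, so we claim no improvement on [19] for a fixed constant $k$. A gap also remains between Theorem 2 and the $O(k\log k)$ upper bound.

### 1.3 Our techniques.

A path can guess a witness one bit at a time, but it can remember only a short hash of the bits guessed so far. We make it maintain *two* independently chosen hashes, and look up each one in a list that does not depend on the other hash function. Short lists then confine the path to a small set of witnesses, fixed before the test is chosen. A random fingerprint rejects all of them at once (Lemma 5). The rest of the work is to keep $n$, or $k$, small.

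We use several earlier ideas. The passage to undirected graphs combines the vertex splitting of Lando and Nutov [13] with the padding of [6, 7]. Sampling the tests follows [12, 17]. Growing a list of heavy prefixes is familiar from the Goldreich–Levin algorithm [8]. Section 4 uses self-composition, as in hardness results for monotone formulas [1], and it stores a stack as a chain of hashes, as in memory checking [4].

Dispersers and hashing were used to create gaps for monotone problems by Umans [22] and Marx [18]. Belgi and Nutov [2] also avoid PCPs, and charge paths to their first error, in a recent lower bound for directed Steiner tree under the Satisfiability Hypothesis.

## 2 Two tools for the reductions

### 2.1 From restricted dipaths to rooted connectivity.

An instance of the *restricted dipath* problem is a simple digraph $H$ with arc costs and a set $T$ of demands. Demand $t$ has a vertex set $V_t$, and a distinct source $\mathrm{src}(t)$ and sink $\mathrm{snk}(t)$ in $V_t$. No arc enters a source, and $V_t$ contains no source other than its own. We must buy a cheapest set of arcs that contains, for each $t$, a dipath from $\mathrm{src}(t)$ to $\mathrm{snk}(t)$ inside $V_t$.

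Let $B_t$ consist of $V_t$ and its out-neighbors, and let $T_t=\{t'\in T:V_{t'}\cap V_t\ne\emptyset\}$.

**Lemma 4.** *For any $k\ge\max_t(|B_t|+|T_t|)$, there is an augmentation instance of undirected rooted $k$-connectivity that has the same optimum and has $2|V(H)|+2|T|+k+1$ vertices. It can be built in time polynomial in this number.*

*Proof.* Create a root $r$, vertices $v^+,v^-$ for each $v\in V(H)$, vertices $t,t^*$ for each $t\in T$, and $k$ padding vertices. The terminals are the vertices $t$. Each arc $(u,v)$ becomes an edge $u^+v^-$ of the same cost. The remaining edges are free:

- Join $r$ to every $v^-$, every $t^*$, and every padding vertex.
- Join $v^+$ to $v^-$ unless $v$ is a source.
- Join $t$ to $t^*$, to $v^+$ for $v\in V_t-\mathrm{snk}(t)$, to $v^-$ for $v\in B_t\setminus V_t$, and to the other terminals of $T_t$.
- Join $t$ to enough padding vertices to make its degree exactly $k$.

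The last step is possible because the relation $t'\in T_t$ is symmetric. We show that a set of bought arcs satisfies demand $t$ if and only if the corresponding edges, together with the added free edges, satisfy terminal $t$.

Suppose that $v_0,\dots,v_m$ is a simple dipath satisfying $t$. Take the paths $t,v_i^+,v_{i+1}^-,r$ for $i<m$, and the paths $t,v^+,v^-,r$ for the vertices $v\in V_t$ off the dipath. Take $t,t',t'^*,r$ for each terminal $t'$ adjacent to $t$. Every remaining neighbor of $t$ is adjacent to $r$. This gives $k$ openly disjoint paths. With no arcs bought, the same routing serves every neighbor of $t$ except $\mathrm{src}(t)^+$, so we have an augmentation instance.

Conversely, let $X$ be the set reachable from $\mathrm{src}(t)$ by bought arcs inside $V_t$, and suppose that $\mathrm{snk}(t)\notin X$. Then $X^+=\{v^+:v\in X\}$ consists of neighbors of $t$. Every neighbor of the set $\{t\}\cup X^+$ is either a neighbor of $t$ outside $X^+$, or a vertex $v^-$ with $v\in X-\mathrm{src}(t)$. There are at most $(k-|X|)+(|X|-1)=k-1$ such vertices, and they separate $t$ from $r$. □

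### 2.2 Checking exact cover with two hash functions.

In the NP-complete *exact cover* problem [10], we are given subsets $A_1,\dots,A_N$ of a ground set $E$. The question is whether some $x\in\{0,1\}^N$ selects a partition of $E$. By adding empty sets, we may assume that $E\subseteq\{1,\dots,N\}$ and that $N$ is large.

For a prime $q>N$, an element $w\in\mathbb F_q$, and a binary string $u$ of length at most $N$, put
$$f_w(u)=\sum_{i\le|u|}u_i\sum_{e\in A_i}w^e,\qquad b_w=\sum_{e\in E}w^e.$$
An exact cover $x$ has $f_w(x)=b_w$ for all $w$. For any other $x\in\{0,1\}^N$, the difference is a nonzero polynomial in $w$ of degree at most $N$, so equality holds for at most $N$ values of $w$.

**Lemma 5.** *Suppose that there is no exact cover. For each seed $z$ in a finite set, let $\mathcal A_z$ be a set of nonempty binary strings of length at most $N$, and put $\eta(u)=\Pr_z[u\in\mathcal A_z]$. Let $L\ge2$ and $m>0$. Assume that*
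$$\sum_{u\in U}\eta(u)\le m\tag{1}$$
*for every set $U$ of at most $L$ strings of a common length. Choose seeds $z,z'$ and $w\in\mathbb F_q$ uniformly and independently. Then, with probability at least*
$$1-\frac{2Nm^2}{L}-\frac{Nm}{q},$$
*no $x\in\{0,1\}^N$ with $f_w(x)=b_w$ has all its nonempty prefixes in $\mathcal A_z\cap\mathcal A_{z'}$.*

*Proof.* Let $\mathcal L_0$ consist of the empty string. Let $U_i$ be the set of one-bit extensions of strings in $\mathcal L_{i-1}$, and let
$$\mathcal L_i=\{u\in U_i:\eta(u)\ge 2m/L\}.$$
If $|\mathcal L_{i-1}|\le L/2$, then (1) applies to $U_i$ and gives $|\mathcal L_i|\le L/2$. Hence (1) applies to every $U_i$.

A string $x\notin\mathcal L_N$ has a prefix in some $U_i\setminus\mathcal L_i$. The probability that any such prefix lies in $\mathcal A_z\cap\mathcal A_{z'}$ is at most
$$\sum_{i=1}^N\ \sum_{u\in U_i\setminus\mathcal L_i}\eta(u)^2\le N\cdot\frac{2m}{L}\cdot m.$$
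The probability that some $x\in\mathcal L_N$ lies in $\mathcal A_z$ and has $f_w(x)=b_w$ is at most $\sum_{x\in\mathcal L_N}\eta(x)N/q\le Nm/q$. □

When there is no exact cover, our reductions may produce an infeasible network instance. This can be detected in polynomial time, and we then answer "no".

## 3 $n^{1/5-\epsilon}$-hardness of undirected rooted connectivity

This section proves Theorem 1. Fix a large integer $c$, and set
$$\ell=N^c,\qquad L=N^4\ell^2,\qquad M=N^7\ell.$$
Choose primes $R\in[2M\ell,4M\ell]$ and $q\in[N^3\ell,2N^3\ell]$. The seeds are $0,\dots,M-1$, regarded as elements of $\mathbb F_R$.

### 3.1 A small family of hash functions.

For each $i\le N$ and each seed $z$, independently choose a uniformly random function $\pi_{i,z}:\mathbb F_R\times\{0,1\}\to\mathbb F_R$. Let $h_z$ be zero on the empty string. For a string $u$ and a bit $b$, put
$$h_z(ub)=\pi_{|u|+1,z}(h_z(u),b).$$

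**Lemma 6.** *With probability $1-o(1)$, the following holds. For every set $U$ of at most $L$ strings of a common length at most $N$, and all sets $I_z\subseteq\mathbb F_R$,*
$$\sum_z|\{u\in U:h_z(u)\in I_z\}|\le N\sum_z|I_z|+14N^3|U|.$$

*Proof.* Put $j=c+8$, and for $x,y\ge0$ define
$$\varphi(x)=x\min\{1,x/N\}^{j-1},\qquad D(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y).$$
The function $\varphi$ is increasing and superadditive. It satisfies $\varphi(1)=1/M$, $x-N\le\varphi(x)\le x$, and $\varphi(2x)\le2^j\varphi(x)$. Therefore
$$0\le D(x,y)\le2N,\qquad D(x,y)\le2^j(\varphi(x)+\varphi(y)),\qquad D(0,y)=0.$$
Let $\Phi_z(U)=\sum_a\varphi(|U\cap h_z^{-1}(a)|)$ and $\Phi(U)=\sum_z\Phi_z(U)$. Since $x\le N+\varphi(x)$, it suffices to prove that $\Phi(U)\le14N^3|U|$.

Fix a nonempty $U\subseteq\{0,1\}^i$ with $i\ge1$ and $|U|\le L$. Put $U_b=\{u:ub\in U\}$, and condition on all $\pi_{i',z}$ with $i'<i$. View each triple $(z,a,b)$ as a ball of weight $|U_b\cap h_z^{-1}(a)|$, discarding balls of weight zero. This ball is thrown into the bin $(z,\pi_{i,z}(a,b))$. Each seed has at most $L$ balls.

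Expose the throws one at a time. If ball $e$ has weight $y_e$ and lands in a bin of current weight $x$, set $X_e=D(x,y_e)$. Then
$$\Phi(U)=\Phi(U_0)+\Phi(U_1)+\sum_eX_e.$$
Let $Y_e$ be the expectation of $X_e$ given the earlier throws. If $e$ has seed $z$, then at most $L$ of its $R$ possible bins are nonempty. Bin weights only increase, so
$$Y_e\le\frac{2^j}{R}\bigl(\Phi_z(U)+L\varphi(y_e)\bigr).$$
By superadditivity, the values $\varphi(y_e)$ for seed $z$ sum to at most $\Phi_z(U)$. For large $N$ we obtain
$$\sum_eY_e\le\frac{2^{j+1}L}{R}\,\Phi(U)\le\frac{\Phi(U)}{4N}.$$

Since $\exp(x)\le1+2x$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\bigl(\sum_e(X_e-2Y_e)/(2N)\bigr)\le1$. By Markov's inequality,
$$\sum_eX_e\le2\sum_eY_e+4N^2|U|$$
except with probability $\exp(-2N|U|)$. The union bound over all $i$ and $U$ is at most $N\sum_{m\ge1}2^{Nm}\exp(-2Nm)=o(1)$. Outside this event, every $U$ satisfies
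$$\Phi(U)\le(1+1/N)\bigl(\Phi(U_0)+\Phi(U_1)+4N^2|U|\bigr).$$
At length zero, $\Phi(U)=|U|$. Induction gives $\Phi(U)\le(1+1/N)^i(1+4N^2i)|U|\le14N^3|U|$. □

### 3.2 Construction.

We first define a path system over $\Sigma=\mathbb F_R^2\times\mathbb F_q$. Let $W=|\Sigma|$. There are $s=2N^2$ variables, arranged in $N$ rounds of $2N$ variables. Every test visits each variable once, in the same order.

A test chooses $z,z',w$, and a shift $(\alpha,\beta)\in\mathbb F_R\times\mathbb F_q$ for each variable, all uniformly and independently. A label encodes a *state* $(a,a',\kappa)\in\Sigma$. The first $N$ and the last $N$ variables of a round use, respectively, the encodings
$$\bigl(a'+\alpha,\ a+z(a'+\alpha),\ \kappa+\beta\bigr)\quad\text{and}\quad\bigl(a+\alpha,\ a'+z'(a+\alpha),\ \kappa+\beta\bigr).$$
Both encodings are bijections.

The relations keep the state fixed within a round. On entering round $i$, the state becomes
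$$\Bigl(\pi_{i,z}(a,b),\ \pi_{i,z'}(a',b),\ \kappa+b\sum_{e\in A_i}w^e\Bigr)$$
for some bit $b$. The state before round 1 is $(0,0,0)$, and the final state must have $\kappa=b_w$. Thus a run spells a string $x$ with $f_w(x)=b_w$, and its state after a prefix $u$ is $(h_z(u),h_{z'}(u),f_w(u))$.

Every relation is a union of at most two partial functions. The next lemma lets all tests share the vertices that implement these relations.

**Lemma 7.** *There is an acyclic digraph with $W$ inputs, $W$ outputs and $O(W\log W)$ vertices with the following property. Given a partial function $g$ from inputs to outputs, we can find in polynomial time an induced subgraph, containing all inputs and outputs, in which input $a$ reaches output $a'$ exactly when $g(a)=a'$.*

*Proof.* Round $W$ up to a power of two. The Beneš network has $O(W\log W)$ vertices, and it realizes every permutation by vertex disjoint dipaths that can be found in polynomial time [3; 14, Section 3.2]. Take two such networks. Identify the outputs $o_1,\dots,o_W$ of the first with the inputs of the second, and add the arcs $(o_i,o_{i+1})$. Subdivide every arc, so that any set of original arcs can be selected by an induced subgraph.

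In the first network, route each nonempty fiber of $g$ onto its own interval of the vertices $o_i$. Select the arcs inside these intervals. In the second network, route the last vertex of each interval to the corresponding value of $g$. □

Sample $sW$ independent tests; these are the demands. The digraph $H$ has a separate arc of cost one for each pair of a variable and a label. All other arcs are free. Between the heads of one variable's arcs and the tails of the next variable's arcs, place two copies of the digraph of Lemma 7 in parallel. Add a common source before the first variable and a common sink after the last.

The set $V_t$ contains the source, the sink, the ends of all unit-cost arcs, and the subgraphs that implement the relations of $t$. Feasible solutions now correspond to assignments $S$ passing all sampled tests, and the cost is $\sum_v|S_v|$. Apply Lemma 4 with $k=|V(H)|+sW$.

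**Construction size:** We have $W=O(N^{17}\ell^5)$, so $n=O(sW\log W)\le N^{5c+20}$.

**Completeness:** For a seed $z$ and $a\in\mathbb F_R$, define the *plane*
$$P(z,a)=\{(\xi,a+z\xi,\zeta):\xi\in\mathbb F_R,\ \zeta\in\mathbb F_q\}.$$
It has $Rq$ points. Given an exact cover $x$, assign the list $\bigcup_zP(z,h_z(x_1\cdots x_i))$ to each variable of round $i$. This passes every test, whatever the random choices were. Its cost is at most $2N^2MRq$.

**Soundness:** Suppose that there is no exact cover and that the conclusion of Lemma 6 holds. Fix an assignment $S$ of cost at most $\ell MRq/4$, and let $F$ be the union of its lists. Call a plane *heavy* if $F$ contains at least half of it.

Distinct planes share at most $q$ points. If there were $B=M\ell$ heavy planes, then $B\le R/2$ would give
$$|F|\ge BRq/2-\binom B2q>BRq/4,$$
a contradiction. Hence the sets $I_z=\{a:P(z,a)\text{ is heavy}\}$ satisfy $\sum_z|I_z|<M\ell$.

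Let $\mathcal A_z$ consist of the nonempty strings $u$ of length at most $N$ with $h_z(u)\in I_z$. By Lemma 6, the left side of (1) is at most $N\ell+14\ell$, so we may take $m=2N\ell$. The exceptional probability in Lemma 5 is then at most $10/N$.

Fix $z,z'$, a round, and a state $(a,a',\kappa)$ with $a\notin I_z$. Its first $N$ encodings in that round are independent uniform points of $P(z,a)$. They all lie in $F$ with probability at most $2^{-N}$. The same holds for its last $N$ encodings when $a'\notin I_{z'}$. So, except with probability $2NW2^{-N}$, every run spells a string whose nonempty prefixes all lie in $\mathcal A_z\cap\mathcal A_{z'}$. It follows that
$$\operatorname{pass}(S)\le 10/N+2NW2^{-N}\le1/4.$$

There are only $2^{sW}$ assignments. With probability at least $1-2^{sW}4^{-sW}$, none of cost at most $\ell MRq/4$ passes all sampled tests.

The gap between the two cases is at least
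$$\ell/(8N^2)\ge n^{(c-3)/(5c+20)},$$
which exceeds $n^{1/5-\epsilon}$ for large $c$. The reduction never errs when an exact cover exists. An $n^{1/5-\epsilon}$-approximation algorithm would therefore give $\mathrm{NP}\subseteq\mathrm{coRP}$, and hence NP = ZPP. This proves Theorem 1. □

## 4 $k^{1/2-\epsilon}$-hardness for polynomially large $k$

This section proves Theorem 2. We may now use any polynomial number of variables, but we need a small alphabet and few tests through each variable. All parameters are chosen afresh. Fix an integer $c\ge16$, and set
$$\lambda=N^c,\qquad \ell=\lambda^c,\qquad \Lambda=\ell^c.$$

### 4.1 The base system.

**Lemma 8.** *We can construct in polynomial time a path system with a uniform distribution on polynomially many tests of length $5N$, an alphabet $\Sigma_0$ of size at most $8\ell^{30}$, and weights $g_v\in\{\lambda,\ell\}$ on the variables, with the following properties.*

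*(a) If an exact cover exists, then some assignment $S^*$ with $|S^*_v|\le g_v^{2/c}$ passes all tests.*

*(b) Otherwise, every assignment $S$ satisfies $\operatorname{pass}(S)\le\mathbb E_\tau\sum_{v\in\tau}|S_v|/g_v$.*

*Proof.* Choose a prime $q\in[\ell^{10},2\ell^{10}]$, and let $\Sigma_0=\mathbb F_q^3$. For $z\in\mathbb F_q$, put $h_z(u)=\sum_iu_iz^i$. For $i\le N$ and $z,z',w\in\mathbb F_q$, create a *joint* variable $(i,z,z',w)$ of weight $\lambda$ and a *single* variable $(i,z)$ of weight $\ell$.

A test chooses $z,z',w$ and a function $\phi:\Sigma_0\to\{0,\dots,\lambda^2-1\}$, uniformly and independently. The function comes from a polynomial-size universal family [5], so two distinct labels collide with probability at most $\lambda^{-2}$. Writing $J_i=(i,z,z',w)$, round $i$ of the test is
$$J_i,\ (i,z),\ J_i,\ (i,z'),\ J_i.$$
A label $\sigma=(a,a',\kappa)$ at $J_i$ forces the label $(a,\phi(\sigma),0)$ at an adjacent second position, and $(a',\phi(\sigma),0)$ at an adjacent fourth position. On entering round $i$, the joint label increases by $b\,(z^i,z'^i,\sum_{e\in A_i}w^e)$ for some bit $b$. It starts from zero and must end with $\kappa=b_w$.

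For (a), let $u$ be the length-$i$ prefix of an exact cover. Give $J_i$ the one label $(h_z(u),h_{z'}(u),f_w(u))$. Give $(i,z)$ the $\lambda^2=\ell^{2/c}$ labels $(h_z(u),y,0)$ with $0\le y<\lambda^2$.

For (b), given $z,z',w$, the function $\phi$ fails to be injective on $S_{J_i}$ with probability at most
$$\min\{1,|S_{J_i}|^2/\lambda^2\}\le|S_{J_i}|/\lambda.$$
These are the terms of the joint variables in (b). If $\phi$ is injective on all these lists, then a run has the same label at all three visits to $J_i$.

Let $\mathcal A_z$ consist of the strings $u$ for which $h_z(u)$ is the first coordinate of a label in $S_{(|u|,z)}$. Such a run spells a string $x$ with $f_w(x)=b_w$ and all nonempty prefixes in $\mathcal A_z\cap\mathcal A_{z'}$. Let $\rho$ be the probability that such an $x$ exists, and put $\mu=\mathbb E_z\sum_i|S_{(i,z)}|$. It remains to show that $\rho\le\mu/\ell$.

This is trivial for $\mu\ge\ell$. For $\mu\le1/\ell$, both $S_{(1,z)}$ and $S_{(1,z')}$ must be nonempty, so $\rho\le\mu^2\le\mu/\ell$.

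In the remaining case, set $L=\ell^5$. For $U\subseteq\{0,1\}^i$, the size of $U\cap\mathcal A_z$ is at most $|S_{(i,z)}|$ plus the number of pairs in $U$ that collide under $h_z$. Each pair collides for at most $N$ seeds. Thus the left side of (1) is at most $\ell+NL^2/q\le2\ell$. Lemma 5 gives
$$\rho\le8N\ell^{-3}+2N\ell^{-9}\le\ell^{-2}\le\mu/\ell.\qquad\square$$

### 4.2 Nesting the tests.

We amplify the gap by running a further test at every visit to a variable. The labels of the suspended tests form a stack, which we hash to about $\Lambda^2$ values.

**Lemma 9.** *We can construct in polynomial time a path system with a uniform distribution on polynomially many tests of length $O(\ell)$, and an alphabet of size at most $16\ell^{2c+30}$, with the following properties.*

*(a) If an exact cover exists, then some assignment with lists of size at most $\ell^3$ passes all tests.*

*(b) Otherwise, every assignment $S$ satisfies $\operatorname{pass}(S)\le2\operatorname{load}(S)/\Lambda$.*

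*Proof.* Choose a prime $p\in[\Lambda^2,2\Lambda^2]$, and identify $\Sigma_0$ with a subset of $\mathbb F_p$. The new alphabet is $\mathbb F_p\times\Sigma_0$.

For a word $\omega=v_1\cdots v_j$ of base variables, put $g(\omega)=\prod_ig_{v_i}$. We consider only words whose proper prefixes all have weight less than $\Lambda$. Such a word has length at most $d=c^2$ and weight at most $\Lambda\ell$. It is a *leaf* if $g(\omega)\ge\Lambda$.

There is a variable $[\omega;\theta_1,\dots,\theta_{j-1}]$ for each word $\omega$ of length $j\ge1$ and all $\theta_1,\dots,\theta_{j-1}\in\mathbb F_p$. We write $[\omega]$ when the $\theta_i$ are understood.

A test chooses base tests $\tau_1,\dots,\tau_d$ and elements $\theta_1,\dots,\theta_d\in\mathbb F_p$, uniformly and independently. The *block* of a leaf $\omega$ is the single entry $[\omega]$. If $\omega$ is a non-leaf of length $j$, and $\tau_{j+1}$ visits $u_1,\dots,u_{5N}$, then the block of $\omega$ is
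$$[\omega],\ \mathrm{Block}(\omega u_1),\ \dots,\ \mathrm{Block}(\omega u_{5N}),\ [\omega].$$
The test is the block of the empty word, with its two end entries omitted. Its length is at most $(6N)^d=O(\ell)$. Within the displayed block, the relations are as follows.

- A label $(y,a)$ at either end and the adjacent label $(y',a')$ satisfy $y'=y+\theta_ja$.
- The last label $(y,a)$ of the $i$-th sub-block and the first label $(y',a')$ of the next satisfy $y=y'$, and $(a,a')$ lies in the $i$-th relation of $\tau_{j+1}$. If $j=0$, we also require $y=0$.

For a tuple of base labels, write $\langle a_1,\dots,a_j\rangle=(\sum_{i<j}\theta_ia_i,\ a_j)$.

**Completeness:** Give $[v_1\cdots v_j]$ all labels $\langle a_1,\dots,a_j\rangle$ with $a_i\in S^*_{v_i}$. There are at most $(\Lambda\ell)^{2/c}\le\ell^3$ of them. Fix a run of each $\tau_i$ under $S^*$. Each block is specified by positions in $\tau_1,\dots,\tau_j$. Labeling its ends by $\langle a_1,\dots,a_j\rangle$, where the $a_i$ are the labels at these positions, gives a run.

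**Soundness:** Call a word $\omega$ of length $j\ge1$ *clean* if the map $(y,a)\mapsto y+\theta_ja$ is injective on $S_{[\omega]}$. This list does not depend on $\theta_j$, and two distinct labels collide for at most one value of $\theta_j$. So $\omega$ fails to be clean with probability at most
$$\min\{1,|S_{[\omega]}|^2/p\}\le|S_{[\omega]}|/\Lambda.$$
The words occurring in a test depend only on the $\tau_i$. Hence they are all clean, except with probability $\operatorname{load}(S)/\Lambda$.

Fix $\theta_1,\dots,\theta_d$. We define sets $G_\omega\subseteq\Sigma_0^{|\omega|}$, starting at the leaves. For a leaf $\omega=v_1\cdots v_j$ whose nonempty prefixes are all clean, let
$$G_\omega=\{(a_1,\dots,a_j):\langle a_1,\dots,a_i\rangle\in S_{[v_1\cdots v_i]}\text{ for all }i\le j\}.$$
For other leaves, let $G_\omega=\emptyset$. By cleanness, each label in this chain determines the preceding one. Therefore $|G_\omega|\le|S_{[\omega]}|$.

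For a non-leaf $\omega$ of length $j$, let $G_\omega$ consist of the tuples $\mathbf a$ for which the base assignment
$$v\longmapsto\{a:(\mathbf a,a)\in G_{\omega v}\}$$
passes $\tau_{j+1}$. This assignment depends only on $\tau_{j+2},\dots,\tau_d$. Apply Lemma 8(b) and sum over $\mathbf a$ to obtain
$$\mathbb E|G_\omega|\le\sum_v\Pr[v\in\tau_{j+1}]\,\frac{\mathbb E|G_{\omega v}|}{g_v}.$$
Iterating from the empty word gives
$$\mathbb E|G_\emptyset|\le\frac1\Lambda\sum_{\text{leaves }\omega}\Pr[\omega\text{ occurs in the test}]\,|S_{[\omega]}|.$$
After averaging over the $\theta_i$, the set $G_\emptyset$ is nonempty with probability at most $\operatorname{load}(S)/\Lambda$.

Finally, consider a run of a test whose words are all clean. We claim that the block of each nonempty word starts and ends with the same label. This is trivial for a leaf. For a non-leaf, by induction, the end labels of its sub-blocks all have one first coordinate $y'$. Both of its own end labels map to $y'$, so cleanness makes them equal.

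The end label of a block is therefore $\langle\mathbf a\rangle$, where $\mathbf a$ lists the second coordinates of the end labels of the enclosing blocks, followed by its own. Induction from the leaves shows that $\mathbf a\in G_\omega$, where $\omega$ is the word of the block. In particular, $G_\emptyset$ is nonempty. Adding the two probability bounds proves (b). □

### 4.3 The reduction.

To limit the number of tests through a variable, we use the following consequence of the unbalanced expanders of Guruswami, Umans and Vadhan.

**Theorem 10** ([9])**.** *Fix $\alpha>0$. For integers $1\le K\le m$, one can construct in time polynomial in $m$ a bipartite graph with $m$ left vertices, left degrees at most $D=(2\log(2m))^{O_\alpha(1)}$, and at most $D^2K^{1+\alpha}$ right vertices. Every set of $K'\le K$ left vertices has at least $K'$ neighbors.*

Take the system of Lemma 9. Let $m$ be its number of tests, $s$ their maximum length, and $W$ the alphabet size. Put $\Delta=2sW$, and fix $\alpha>0$ small enough that $m^\alpha\le\sqrt N$. For a variable $v$ that occurs in $m_v\ge1$ tests, put $K_v=\lceil m_v/\Delta\rceil$.

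Apply Theorem 10 with these $m_v$ tests on the left and $K=K_v$. For large $N$, the left degrees are at most $N$ and there are at most $NK_v$ right vertices. Split right vertices so that each has degree at most $\Delta$. This preserves the expansion and adds at most $Nm_v/\Delta\le NK_v$ vertices.

A *clone* of $v$ is a pair consisting of a right vertex and a position $j\le s$. Thus $v$ has at most $2NsK_v$ clones. If a test $t$ visits $v$ at position $j$, replace this visit by the sequence of clones $(b,j)$ with $b$ adjacent to $t$, joined by equality relations. Now each test visits at most $Ns$ clones, all distinct, and each clone occurs in at most $\Delta$ tests.

We build a restricted dipath instance with one demand per test. For each clone of $v$ and each label, create a separate *label arc* of cost $m_v/(mK_v)$. Make its head the root of a free binary out-tree of depth $\lceil\log_2\Delta\rceil$. Each test through the clone owns a different leaf of this tree.

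Give each test $t$ a private source and sink, and add the following free arcs:

- from its source to the tails of the label arcs of its first clone;
- from its leaf for label $a$ at one clone to the tail for label $a'$ at its next clone, whenever $t$ allows the pair $(a,a')$;
- from its leaves at its last clone to its sink.

The set $V_t$ consists of its source and sink, the tails at its clones, and the tree paths to its own leaves. Source-to-sink dipaths inside $V_t$ correspond exactly to sequences of labels satisfying the relations of $t$.

**Construction size:** The only out-neighbors of $V_t$ outside $V_t$ are siblings of vertices on its tree paths. Hence $|B_t|=O(NsW\log\Delta)$. Also $|T_t|\le Ns\Delta=2Ns^2W$. Since $s=O(\ell)$ and $W=O(\ell^{2c+30})$, we may apply Lemma 4 with
$$k=\ell^{2c+33}.$$
The construction is deterministic and has size $N^{O(1)}$. Thus $k\ge n^\delta$ for some $\delta>0$ depending only on $c$.

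**Completeness:** Take the assignment $S$ of Lemma 9(a), and buy the labels of $S_v$ at every clone of $v$. This satisfies all demands at cost at most
$$\sum_v2NsK_v\,|S_v|\,\frac{m_v}{mK_v}=2Ns\operatorname{load}(S)\le2Ns^2\ell^3\le\ell^6/4.$$

**Soundness:** Suppose that there is no exact cover, and consider a feasible solution of cost $\gamma$. Let $S_v$ consist of the labels bought at $K_v$ or more clones of $v$. Then $\operatorname{load}(S)=\sum_v|S_v|m_v/m\le\gamma$.

Fix a satisfying dipath for each test. If $K_v$ tests use label $a$ at a visit to $v$, then by expansion $a$ is bought at $K_v$ or more clones. So a label $a\notin S_v$ is used at $v$ by at most $K_v-1\le m_v/\Delta$ tests. The number of tests that use any label outside the lists is therefore at most
$$W\sum_v m_v/\Delta\le Wsm/\Delta=m/2.$$
Hence $\operatorname{pass}(S)\ge1/2$, and Lemma 9(b) gives $\gamma\ge\Lambda/4$.

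The gap is at least $\ell^{c-6}=k^{(c-6)/(2c+33)}$, which exceeds $k^{1/2-\epsilon}$ for large $c$. This proves Theorem 2. □

## 5 Hardness of related problems

*Proof of Corollary 3.* VC-SNDP contains the rooted problem. For the other two problems, we modify the instance of Lemma 4 without changing its optimum or $k$, and at most double its number of vertices.

For the directed problem, replace each edge by two opposite arcs of the same cost. A directed solution gives an undirected solution of no greater cost. Conversely, the paths in the proof of Lemma 4, traversed from the root, use each edge $u^+v^-$ only from $v^-$ to $u^+$. So each edge is paid for once.

For subset $k$-connectivity, we use a reduction like that of Laekhanukit [11]. Replace $r$ by a free clique $C$ on $k+1$ vertices, each joined by free edges to all neighbors of $r$. Let $T\cup C$ be the terminal set. If a demand $t$ is unsatisfied, then the separator in Lemma 4 separates $t$ from $C$.

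If all demands are satisfied, then each $t$ has $k$ paths to distinct vertices of $C$ that share only $t$. Delete fewer than $k$ vertices and edges in total. The rest of $C$ stays connected, and every surviving terminal still reaches it. By Menger's theorem, every two terminals are joined by $k$ openly disjoint paths. □
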